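# Doubly Damped Parallel Mean-Field Inference for Discrete Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel mean-field updates must be damped to converge. Baqué, Bagautdinov, Fleuret and Fua proved that a damping weight $d>L$ suffices, where $L$ is the Lipschitz constant of the gradient of the expected energy. The best iteration bound we know for general potentials is also linear in $L$.

We remove this linear dependence for random fields of any fixed order $k$. Our update damps both the natural and the mean parameters. It has a closed form and uses one gradient per iteration. It converges with weights $(k-\frac32)\sqrt L$, and for pairwise fields we find its exact convergence threshold.

With suitable weights, the factor $L$ in the iteration bound becomes $\sqrt L$ for pairwise fields and $L^{3/4}$ for every fixed $k\ge3$. We prove that both exponents are optimal among zero-respecting methods, and we determine the dependence on $k$ up to a factor $\log L$.

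## 1. Introduction

Conditional Random Fields (CRFs) are a standard model for labeling problems such as segmentation and detection. Their marginals are intractable in general, and mean-field inference approximates them with a product distribution. On large problems all factors are updated at once, which is fast but may oscillate.

Baqué et al. [2] showed that damping the natural parameters is a proximal gradient step. Their main theorem guarantees convergence for arbitrary potentials when the damping weight satisfies $d>L$. Each step then covers only a fraction $1/(1+d)$ of the full update, so strongly coupled models need many steps. Lê-Huu and Alahari [11] later proved that damping the mean parameters yields an $\varepsilon$-approximate fixed point in $O(L\Delta/\varepsilon)$ iterations, where $\Delta$ is the initial excess free energy.

For the update of [2], a weight linear in $L$ is necessary. We therefore modify the update, while keeping the Lipschitz hypothesis and the cost of an iteration. We obtain three results.

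- **Convergence.** If no potential involves more than $k$ variables, two damping weights equal to $(k-\frac32)\sqrt L$ make the whole sequence converge. For pairwise fields with weights $d$ and $e$, the condition is $(1+2d)(1+2e)>L$, and this threshold is exact.
- **Speed.** Up to an additive logarithmic term, $O(\Gamma\Delta/\varepsilon)$ iterations suffice, where
$$
\Gamma(L,k)=\begin{cases}\sqrt L,&k=2,\\[2pt] \min\{\sqrt{k-2}\;L^{3/4},\,L\},&k\ge3.\end{cases}\tag{1}
$$
The constants do not depend on the number of variables or labels.
- **Optimality.** For a class of methods that includes ours and the usual damped updates, $\Gamma$ cannot be lowered by more than a constant factor when $k=2$, or by more than $O(\log L)$ when $k\ge3$.

All proofs are given in the text or in the supplementary material that follows the references.

## 2. Background and Related Work

We first fix notation, and then review the guarantees known for parallel updates and for accelerated proximal methods.

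### 2.1. Conditional Random Fields

Let $X_1,\dots,X_N$ take values in finite label sets, with
$$
P(\mathbf X)\propto\exp\Big(\sum_c\phi_c(\mathbf X_c)\Big).
$$
We leave the conditioning on observations implicit. The field has *order* $k\ge2$ if every clique $c$ has at most $k$ variables. The potentials are otherwise arbitrary.

### 2.2. Mean-Field Inference

A product distribution is described by its mean parameters $q=(q_{i,l})$, which range over a product of simplices $\mathcal M$. Up to a constant, its KL-divergence to $P$ is the free energy
$$
\mathcal F(q)=\mathcal E(q)+\Phi(q),\qquad 
\mathcal E(q)=-\mathbf E_q\sum_c\phi_c(\mathbf X_c),\qquad 
\Phi(q)=\sum_{i,l}q_{i,l}\log q_{i,l}.
$$
The energy $\mathcal E$ is a multilinear polynomial of degree at most $k$.

Let $\mathcal T=\{v:\sum_lv_{i,l}=0\text{ for all }i\}$, let $\Pi$ be the orthogonal projection onto $\mathcal T$, and let $|\cdot|$ be the Euclidean norm. Write $H(q)$ for the Hessian of $\mathcal E$, viewed as a bilinear form on $\mathcal T$. Throughout, $L\ge1$ satisfies
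$$
\|H(q)\|_{\rm op}\le L\qquad\text{for all }q\in\mathcal M.\tag{2}
$$
This holds whenever $\nabla\mathcal E$ is $L$-Lipschitz on $\mathcal M$, which is the hypothesis of [2].

Natural parameters $\theta$ define mean parameters $\sigma(\theta)_{i,l}\propto\exp(-\theta_{i,l})$. The undamped update is $q^\star=\sigma(\nabla\mathcal E(q))$, and its fixed points are the stationary points of $\mathcal F$. We measure stationarity by the *gap*
$$
S(q)=\mathrm{KL}(q\,\|\,q^\star)=\max_{q'\in\mathcal M}\big\{\langle\nabla\mathcal E(q),q-q'\rangle+\Phi(q)-\Phi(q')\big\},\tag{3}
$$
where KL-divergences are summed over the variables. This is the criterion of [11]. For a starting point $p$ with positive entries, we set
$$
\Delta=\mathcal F(p)-\min_{\mathcal M}\mathcal F,\qquad R=|\Pi\nabla\mathcal F(p)|.
$$

#### 2.2.1. Sweep Mean-Field Inference

Replacing a single factor $q_i$ by $q_i^\star$ lowers $\mathcal F$ by $\mathrm{KL}(q_i\|q_i^\star)$. The gap is therefore the sum of the gains available to the individual variables. Convergence of the iterates of a regularized sequential scheme is proved in [3].

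#### 2.2.2. Parallel Mean-Field Inference

**Damping.** The fixed-step method of [2] is
$$
\theta^{t+1}=\frac{d\,\theta^t+\nabla\mathcal E(q^t)}{1+d},\qquad q^t=\sigma(\theta^t).\tag{4}
$$
Cen, Chen and Chi [7] analyze the same recursion for potential games and prove an $O(1/\sqrt T)$ rate for the largest single-variable gap. Related stability criteria were obtained earlier for symmetric neural networks [13, 16]. In [13], the admissible gain is proportional to the number of steps averaged.

One can instead damp the mean parameters, with $q^+=q+\eta(q^\star-q)$. By (2) and the strong convexity of $\Phi$ recalled in Appendix A,
$$
\mathcal F(q^+)\le\mathcal F(q)-\eta S(q)+\big(\tfrac L2\eta^2-\eta(1-\eta)\big)|q^\star-q|^2 .
$$
The choice $\eta=2/(L+2)$ gives
$$
\min_{t<T}S(q^t)\le(1+L/2)\,\Delta/T.\tag{5}
$$
This is a case of [11, Theorem 1]. It is the best bound we know for general potentials.

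**Concave potentials.** For a concave pairwise energy, no damping is needed [10]. We make no such assumption.

### 2.3. Accelerated Proximal Gradient Descent

If $H\succeq-\ell I$, the method of Kong, Melo and Monteiro [9] replaces $L$ by $\sqrt{L\ell}$ in the leading term. For pairwise models on bipartite graphs, such as grids, the spectrum of $H$ is symmetric, so this gives no gain. The worst-case nonconvex bound for the recent accelerated Bregman method of [18] is also linear in the smoothness constant.

For unconstrained objectives with a $\rho$-Lipschitz Hessian, a gradient of norm $g$ can be reached in about $L^{1/2}\rho^{1/4}\Delta g^{-7/4}$ steps [5, 12, 14]. These results do not apply to $\mathcal F$, whose derivatives are unbounded. Moreover, substituting $g=\sqrt\varepsilon$ leaves a factor $\varepsilon^{1/8}$ in front of $\Delta/\varepsilon$, which grows with $N$ at a fixed accuracy per variable.

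We borrow several ideas. Coupling a mirror step with a running average is the usual form of Nesterov's acceleration [15], and the use of a Bregman divergence as a kinetic energy appears in [17]. Half-step extrapolation and the identity that makes it telescope come from energy-stable time discretizations [8]. Testing stationarity at an averaged point is used in [12, 14]. Our lower bound adapts the chain construction of [6].

## 3. Method

We now define the update, give a condition for its convergence, and bound its number of iterations.

### 3.1. Double Damping for Mean-Field Inference

Fix weights $d\ge0$ and $e\ge\frac12$. Besides $\theta^t$ and $q^t=\sigma(\theta^t)$, we store two running averages $y^t,x^t\in\mathcal M$. One iteration is
$$
\begin{aligned}
z^t&=y^t+\frac{q^t-y^t}{2e},&\qquad
\theta^{t+1}&=\frac{d\,\theta^t+\nabla\mathcal E(z^t)}{1+d},\\
y^{t+1}&=\frac{e\,y^t+q^{t+1}}{1+e},&
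x^{t+1}&=\frac{d\,x^t+z^t}{1+d}.
\end{aligned}\tag{6}
$$
The $\theta$-update is the proximal step (4), with the gradient evaluated at $z^t\in\mathcal M$. The sequence $x^t$ is the output and does not affect the others. Apart from the gradient, all operations act on each variable separately. We say that the method *starts at rest* from $p$ if $q^0=y^0=x^0=p$.

Put $v^t=(q^t-y^t)/e$ and $\|v\|_{\rm TV}=\max_i\frac12\sum_l|v_{i,l}|$. For $t\ge1$,
$$
v^t=y^t-y^{t-1}=\frac{q^t-y^{t-1}}{1+e},\qquad z^t=y^t+\tfrac12v^t,\qquad \|v^t\|_{\rm TV}\le\frac1{1+e}.\tag{7}
$$
Thus no marginal of $y^t$ can move quickly, although $|v^t|$ may be large when $N$ is. For fields of bounded order, this is enough to control the Hessian.

**Lemma 3.1.** *Let $\rho=4(k-2)^2L$. For all $q,q'\in\mathcal M$,*
$$
\|H(q)-H(q')\|_{\rm op}\le\rho\,\|q-q'\|_{\rm TV}.
$$

The proof is in Appendix A. It follows that the Hessian changes in one step by at most
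$$
h=\frac{\rho}{1+e}.
$$

### 3.2. Fixed Step Size

**Theorem 3.2 (Convergence).** *Consider a field of order $k$ satisfying (2), and suppose that*
$$
1+2d+2e>\max\{L-4de,\,0\}+\frac{4(k-2)^2L}{1+e}.\tag{8}
$$
*For every $\theta^0$, every $x^0\in\mathcal M$, and every $y^0\in\mathcal M$ with positive entries, the sequences $q^t,y^t,z^t,x^t$ converge to the same mean-field fixed point.*

The proof is in Appendix B.

The choice $d=e=(k-\frac32)\sqrt L$ satisfies (8), because $4de\ge L$ and $h<4e$. For $k=2$, condition (8) is equivalent to
$$
(1+2d)(1+2e)>L,
$$
and Section 4.1 shows that this threshold cannot be lowered.

Informally, each averaging stage shrinks an alternating signal by a factor proportional to its weight. The two stages act in series, so the product of the weights is what must dominate $L$. The delay they introduce is only their sum.

### 3.3. Number of Iterations

For the rate, we choose unequal weights:
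$$
\kappa=2+2(k-2)\sqrt L,\qquad d=\tfrac12\sqrt{L/\kappa},\qquad e=\kappa(1+d).\tag{9}
$$

**Theorem 3.3 (Rate).** *Consider a field of order $k$ satisfying (2). Run (6) with the weights (9), starting at rest from $p$. Then (8) holds. Moreover, for every $\varepsilon>0$, the number of indices $t\ge1$ with $S(x^t)>\varepsilon$ is at most*
$$
25\,(1+e)\,\frac\Delta\varepsilon+(1+d)\log_+\frac{5R}{\sqrt\varepsilon},\tag{10}
$$
*where $\log_+=\max\{\log,0\}$. If $k\le2+\sqrt L$, then $1+e\le6\,\Gamma(L,k)$.*

The proof is in Appendix C. If $k>2+\sqrt L$, then $\Gamma=L$, which (5) already attains.

The exponent $3/4$ has the following origin. The vector $\theta^t$ is an average of roughly $d$ gradients, and $x^t$ is the same average of the points at which they were taken. For a pairwise field, the average of the gradients is the gradient at the average. At higher order, the Hessian varies by about $\rho d/e$ over the averaging window, and the resulting error is harmless once $e/d\gtrsim\sqrt\rho$. Together with $de\gtrsim L$, this gives $e\approx L^{1/2}\rho^{1/4}$.

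## 4. Worst-Case Evaluation

We compare these guarantees with what the update (4) can achieve, and then with a much larger class of methods.

### 4.1. Baseline and Exact Threshold

**Proposition 4.1.** *There is a pairwise field with two binary variables, satisfying (2), on which:*

1. *the update (4) has an orbit along which $q^t$ has period two whenever $d<(L-2)/4$;*
2. *the update (6) has such an orbit whenever $(1+2d)(1+2e)<L$.*

*Proof.* Let $s_i=q_{i,1}-q_{i,0}$ and $\mathcal E=\frac L2s_1s_2$. Its Hessian has norm $L$. We look for an orbit with $s_1^t=s_2^t=(-1)^ts$, so that $\theta^t_{i,1}-\theta^t_{i,0}=-2(-1)^t\operatorname{artanh}s$.

The update (4) reduces to $2(1+2d)\operatorname{artanh}s=Ls$. For (6), take $y^t_{i,1}-y^t_{i,0}=(-1)^ts/(1+2e)$. This satisfies the $y$-update, and the corresponding difference for $z^t$ is twice as large. The $\theta$-update then reduces to
$$
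(1+2d)(1+2e)\operatorname{artanh}s=Ls.
$$
On $(0,1)$, the ratio $\operatorname{artanh}(s)/s$ takes every value greater than one. Each equation therefore has a solution under the stated condition. ∎

The first part is the classical period-two instability [13, 16]. It forces $d=\Omega(L)$ if (4) is to converge on all fields satisfying (2). With such a weight, even an isolated variable approaches its optimal natural parameters only at the rate $(d/(1+d))^t$.

### 4.2. Setup

Let $p^0=p,p^1,p^2,\ldots\in\mathcal M$ be the points at which a method evaluates $\nabla\mathcal E$, followed by its output. Adapting [6], we call this sequence *zero-respecting* if, for all $i$ and $t$,
$$
(p^\tau)^\star_i=p_i\ \text{ for every }\tau<t\quad\Longrightarrow\quad p^t_i=p_i .
$$
In words, a variable keeps its initial marginal until some mean-field update proposes to change it. Nothing is required of it afterwards.

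This class contains undamped updates, both kinds of damping with arbitrary adaptive weights for each variable, and (6) started at rest. It also allows any extrapolation from earlier iterates.

### 4.3. Comparative Results

**Theorem 4.2 (Lower bound).** *There are absolute constants $c,C,L_0>0$ with the following property. Let $L\ge L_0$, let $k\ge2$, and let $T\ge\sqrt L$ be an integer. There exist a binary field of order $k$ satisfying (2), a starting point $p$, and $\varepsilon>0$ with $R^2\le CL\varepsilon$, such that every zero-respecting sequence has $S(p^t)>\varepsilon$ for all $t\le T$, and*
$$
T\ge c\,\sqrt L\;\frac\Delta\varepsilon\quad\text{if }k=2,\qquad\qquad
T\ge c\,\frac{\Gamma(L,k)}{\log L}\;\frac\Delta\varepsilon\quad\text{if }k\ge3 .
$$

The proof is in Appendix D. On these instances, the logarithmic term of (10) stays bounded as $T$ grows. The upper and lower bounds can therefore be compared through the coefficient of $\Delta/\varepsilon$, shown here up to absolute constants.

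| Order | Earlier bound (5) | Upper bound now | Lower bound |
|---|---|---|---|
| $k=2$ | $L$ | $\sqrt L$ | $\sqrt L$ |
| $3\le k\le2+\sqrt L$ | $L$ | $\sqrt k\,L^{3/4}$ | $\sqrt k\,L^{3/4}/\log L$ |
| $k>2+\sqrt L$ | $L$ | $L$ | $L/\log L$ |

## 5. Discussion and Future Work

Damping in both parameter spaces reduces the weight needed for convergence from order $L$ to order $\sqrt L$ for every fixed clique size. The optimal number of iterations depends on that size. Its exponent in $L$ is $1/2$ for pairwise fields, $3/4$ for every fixed higher order, and $1$ when the order is unrestricted.

Some questions remain open. Our bounds differ by a factor $\log L$ when $k\ge3$. The lower bound concerns zero-respecting methods and uses large fields, with $\Delta$ and $\varepsilon$ scaled together, so it does not exclude better bounds that depend on $N$. We have not optimized constants, and (10) is smaller than the bound given by (5) only for large $L$. We have also not tested the method experimentally.

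---

# Supplementary Material

## A. Basic Estimates

### A.1. The entropy

For $v\in\mathcal T$ and $q\in\mathcal M$ with positive entries,
$$
\sum_l \frac{v_{i,l}^2}{q_{i,l}}\ge\Big(\sum_l|v_{i,l}|\Big)^2\ge2\sum_lv_{i,l}^2 .
$$
The first step is Cauchy–Schwarz, and the second uses $\sum_lv_{i,l}=0$. Thus $\Phi$ is 2-strongly convex on $\mathcal M$. For $q=\sigma(\theta)$ and $x\in\mathcal M$,
$$
\mathrm{KL}(x\|q)=\Phi(x)-\Phi(q)+\langle\theta,x-q\rangle\ge|x-q|^2.\tag{11}
$$

As a function of $\theta$, the divergence $\mathrm{KL}(x\|\sigma(\theta))$ depends only on $\Pi\theta$ and has gradient $x-\sigma(\theta)$. Its second derivative in a direction $\xi$ is
$$
\sum_i\mathrm{Var}_{\sigma(\theta)_i}(\xi_i)\le\tfrac14\sum_i\big(\max_l\xi_{i,l}-\min_l\xi_{i,l}\big)^2\le\tfrac12|\xi|^2.
$$
Taylor's formula and (11) therefore give
$$
\sqrt{\mathrm{KL}(x\|\sigma(\theta+\xi))}\le\sqrt{\mathrm{KL}(x\|\sigma(\theta))}+\tfrac12|\Pi\xi|.\tag{12}
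$$

### A.2. Proof of Lemma 3.1

Markov's inequality [4] states that a real polynomial $g$ of degree at most $n$ satisfies $\max_{[0,1]}|g'|\le2n^2\max_{[0,1]}|g|$. Take $a,w\in\mathcal M$ and unit vectors $u,u'\in\mathcal T$. Apply the inequality to $g(\tau)=H((1-\tau)a+\tau w)[u,u']$, which has degree at most $k-2$. By (2),
$$
\|H((1-\tau)a+\tau w)-H(a)\|_{\rm op}\le2(k-2)^2L\,\tau\qquad(0\le\tau\le1).\tag{13}
$$

Now let $\tau=\|q-q'\|_{\rm TV}$, which we may assume positive. If $\tau<1$, let $a_i$ be the entrywise minimum of $q_i$ and $q'_i$, normalized to sum to one. This minimum has mass at least $1-\tau$, so $(1-\tau)a\le q,q'$ entrywise. If $\tau=1$, take any $a\in\mathcal M$. In both cases, $q=(1-\tau)a+\tau w$ and $q'=(1-\tau)a+\tau w'$ for some $w,w'\in\mathcal M$. Two applications of (13) finish the proof. ∎

### A.3. A Lyapunov function

Let $r=d/(1+e)$, and define
$$
\begin{aligned}
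W_t&=\mathcal F(y^t)+r\,\mathrm{KL}(y^t\|q^t)+re\,|v^t|^2-\tfrac14H(y^t)[v^t,v^t],\\
A_t&=\mathrm{KL}(y^t\|q^{t+1})-\mathrm{KL}(y^{t+1}\|q^{t+1}).
\end{aligned}
$$

**Lemma A.1.** *For $t\ge1$, and also for $t=0$ if the method starts at rest,*
$$
A_t\ge(1+2e)|v^{t+1}|^2\tag{14}
$$
*and*
$$
\begin{aligned}
W_{t+1}-W_t\le{}&-(1+r)A_t-r|v^{t+1}|^2-\big(de-\tfrac L4\big)|v^{t+1}-v^t|^2\\
&+\tfrac h2\big(|v^{t+1}|^2+|v^t|^2\big).
\end{aligned}\tag{15}
$$

*Proof.* We drop the index $t$ and mark time $t+1$ with a prime. By (7), $y=q'-(1+e)v'$ and $y'=q'-ev'$. The function $g(s)=\mathrm{KL}(q'-sv'\|q')$ has $g'(0)=0$ and $g''\ge2|v'|^2$ on $[0,1+e]$. Hence
$$
A=g(1+e)-g(e)\ge\int_e^{1+e}2s|v'|^2\,ds=(1+2e)|v'|^2.
$$

*Entropy.* The identity in (11) gives
$$
\Phi(y')-\Phi(y)+\langle\theta',v'\rangle=-A
$$
and
$$
\langle\theta'-\theta,q'-y\rangle=\mathrm{KL}(y\|q)-\mathrm{KL}(y\|q')-\mathrm{KL}(q'\|q).
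$$
Since $\nabla\mathcal E(z)=\theta'+d(\theta'-\theta)$ and $q'-y=(1+e)v'$, we obtain
$$
\begin{aligned}
\Phi(y')-\Phi(y)+\langle\nabla\mathcal E(z),v'\rangle
={}&-(1+r)A-r\,\mathrm{KL}(q'\|q)\\&+r\,\mathrm{KL}(y\|q)-r\,\mathrm{KL}(y'\|q').
\end{aligned}\tag{16}
$$
Moreover, $q'-q=(1+e)v'-ev$. By (11),
$$
r\,\mathrm{KL}(q'\|q)\ge r|q'-q|^2=r(1+e)|v'|^2-re|v|^2+de\,|v'-v|^2.\tag{17}
$$

*Energy.* Lemma 3.1, the bound in (7) and Taylor's formula give
$$
\begin{aligned}
\mathcal E(y')-\mathcal E(y)&\le\langle\nabla\mathcal E(y),v'\rangle+\tfrac12H(y)[v',v']+\tfrac h6|v'|^2,\\
\langle\nabla\mathcal E(z),v'\rangle&\ge\langle\nabla\mathcal E(y),v'\rangle+\tfrac12H(y)[v,v']-\tfrac h8|v||v'|.
\end{aligned}
$$
Every symmetric bilinear form satisfies
$$
2H[v'-v,v']=H[v',v']-H[v,v]+H[v'-v,v'-v].
$$
Also, $H(y)[v',v']\le H(y')[v',v']+h|v'|^2$. The error terms add up to $\frac{5h}{12}|v'|^2+\frac h8|v||v'|$, which is at most $\frac h2(|v'|^2+|v|^2)$. Hence
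$$
\begin{aligned}
\mathcal E(y')-\mathcal E(y)-\langle\nabla\mathcal E(z),v'\rangle\le{}&\tfrac14H(y')[v',v']-\tfrac14H(y)[v,v]\\
&+\tfrac L4|v'-v|^2+\tfrac h2\big(|v'|^2+|v|^2\big).
\end{aligned}\tag{18}
$$
Adding (16) and (18), and then using (17), gives (15). ∎

## B. Proof of Theorem 3.2

**Descent.** Let $s_t^2=|v^t|^2+|v^{t+1}|^2$, and let $2\gamma>0$ be the difference between the two sides of (8). Define
$$
U_t=W_t+\tfrac12(1+2d+2e)|v^t|^2.
$$
We have $(1+r)(1+2e)+r=1+2d+2e$ and $|v^{t+1}-v^t|^2\le2s_t^2$. Lemma A.1 therefore gives
$$
U_{t+1}\le U_t-\gamma s_t^2\qquad(t\ge1).\tag{19}
$$

Each $\theta^t$ lies in the convex hull of $\theta^0$ and $\nabla\mathcal E(\mathcal M)$, which is bounded. So the entries of $q^t$ and $y^t$ are bounded away from zero. In the rest of this proof, $C$ denotes constants independent of $t$.

Since $q^t-y^t=ev^t$, we have $|U_t-\mathcal F(y^t)|\le C|v^t|^2$. In particular, $U_t$ is bounded. It follows from (19) that $U_t$ decreases to a limit $U_\infty$, that $s_t\to0$, and that $\mathcal F(y^t)\to U_\infty$.

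**Gradient bound.** Because $\Pi\theta^t=-\Pi\log q^t$, the $\theta$-update gives
$$
\Pi\big(\nabla\mathcal E(z^t)+\log q^t\big)=(1+d)\,\Pi\big(\log q^t-\log q^{t+1}\big).
$$
The points $z^t$, $q^t$ and $q^{t+1}$ are all within $Cs_t$ of $y^t$. Hence
$$
|\Pi\nabla\mathcal F(y^t)|\le Cs_t.\tag{20}
$$

**Convergence of the sequence.** We conclude by the standard argument of [1]. The Łojasiewicz inequality states that if $g$ is real-analytic near $\bar y$, there are $\vartheta\in[\frac12,1)$ and $C$ such that $|g(y)-g(\bar y)|^\vartheta\le C|\nabla g(y)|$ near $\bar y$.

The cluster points of $y^t$ form a compact subset of the relative interior of $\mathcal M$. The function $\mathcal F$ is analytic near this set and equals $U_\infty$ on it. Cover the set by finitely many neighborhoods on which the inequality holds, and take the largest exponent. By (20), for large $t$,
$$
(U_t-U_\infty)^\vartheta\le|\mathcal F(y^t)-U_\infty|^\vartheta+C|v^t|^{2\vartheta}\le Cs_t.
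$$

If $U_t=U_\infty$ at some time $t\ge1$, then $s_t$ vanishes from that time on. Otherwise, concavity and (19) give, for large $t$,
$$
(U_t-U_\infty)^{1-\vartheta}-(U_{t+1}-U_\infty)^{1-\vartheta}\ge\frac{(1-\vartheta)\gamma s_t^2}{(U_t-U_\infty)^\vartheta}\ge\frac{s_t}C.
$$
In both cases $\sum_ts_t<\infty$, so $y^t$ converges. Its limit is stationary by (20). The sequences $q^t$ and $z^t$ have the same limit because $v^t\to0$, and so does the running average $x^t$. ∎

## C. Proof of Theorem 3.3

Since $\kappa=2+\sqrt\rho$, the weights (9) satisfy
$$
de\ge L/4,\qquad e\ge2(1+d),\qquad h(1+d)^2\le\frac{e^2}{1+e}\le e.\tag{21}
$$
These inequalities imply (8).

Next, $e=\kappa+\frac12\sqrt{\kappa L}$. For $k=2$, this gives $1+e\le4\sqrt L$. For $3\le k\le2+\sqrt L$, we have $\kappa\le4(k-2)\sqrt L\le4L$, so $e\le\frac52\sqrt{\kappa L}\le5\Gamma$. It remains to prove (10).

Extend $q^t,y^t,z^t$ by $p$ for $t<0$, and $v^t$ by zero. Set
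$$
\alpha=\frac e{1+e},\qquad\beta=\frac d{1+d},\qquad a_j=(1-\alpha)\alpha^j,\qquad w_j=(1-\beta)\beta^j\qquad(j\ge0).
$$
Unrolling (6) gives, for $t\ge0$,
$$
y^t=\sum_ja_jq^{t-j},\qquad x^{t+1}=\sum_jw_jz^{t-j},
$$
and
$$
\theta^{t+1}=\nabla\mathcal E(x^{t+1})+\xi^{t+1}+\beta^{t+1}\big(\theta^0-\nabla\mathcal E(p)\big),\tag{22}
$$
where
$$
\xi^{t+1}=\sum_jw_j\nabla\mathcal E(z^{t-j})-\nabla\mathcal E(x^{t+1}).
$$

**Step 1: total dissipation.** We have $W_0=\mathcal F(p)$. By (11) and (21),
$$
W_t\ge\mathcal F(y^t)+(re^2+re-L/4)|v^t|^2=\mathcal F(y^t)+(de-L/4)|v^t|^2\ge\min\mathcal F.
$$
Sum (15) over $0\le t<T$. Using $v^0=0$, $h\le e$ and (14), we get
$$
-\Delta\le-\sum_{t<T}A_t+h\sum_{t<T}|v^{t+1}|^2\le-\tfrac12\sum_{t<T}A_t.
$$
Consequently,
$$
\sum_{t\ge0}A_t\le2\Delta,\qquad V^2:=\sum_t|v^t|^2\le\Delta/e.\tag{23}
$$

**Step 2: the divergence between $x^t$ and $q^t$.** Define
$$
B_t=\sum_ja_j\mathrm{KL}(q^{t-j}\|q^{t+1}),\qquad I_t=\sum_ja_j\Phi(q^{t-j})-\Phi(y^t).
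$$
Then $I_0=0$, and $I_t\ge0$ by convexity. The function $\mathrm{KL}(\cdot\|q^{t+1})-\Phi$ is affine, so
$$
\begin{aligned}
B_t&=I_t+\mathrm{KL}(y^t\|q^{t+1}),\\
\alpha B_t=\sum_ja_j\mathrm{KL}(q^{t+1-j}\|q^{t+1})&=I_{t+1}+\mathrm{KL}(y^{t+1}\|q^{t+1}).
\end{aligned}
$$
Subtracting gives $(1-\alpha)B_t=I_t-I_{t+1}+A_t$. By (23), $\sum_{t\ge0}B_t\le2(1+e)\Delta$.

The point $z^t$ is a convex combination of the $q^{t-j}$. Its coefficients are $\frac32a_0$ for $j=0$ and $(1-\frac1{2e})a_j$ for $j\ge1$. Hence $x^{t+1}$ is a convex combination in which the coefficient of $q^{t-j}$ is at most
$$
\frac32\sum_{i=0}^jw_ia_{j-i}\le\frac32\,a_j\,\frac{1-\beta}{1-\beta/\alpha}=\frac32\,a_j\,\frac e{e-d}\le3a_j.
$$
Convexity and nonnegativity of the divergence give $\mathrm{KL}(x^{t+1}\|q^{t+1})\le3B_t$. Therefore
$$
\sum_{t\ge1}\mathrm{KL}(x^t\|q^t)\le6(1+e)\Delta.\tag{24}
$$

**Step 3: the averaging error.** Expand each gradient in $\xi^{t+1}$ around $x^{t+1}$. The linear terms cancel, and Lemma 3.1 gives
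$$
|\Pi\xi^{t+1}|\le\frac\rho2\sum_jw_j\,\|z^{t-j}-x^{t+1}\|_{\rm TV}\,|z^{t-j}-x^{t+1}|.
$$
Let $m_j=\sum_iw_i|i-j|$. We have $z^{t+1}-z^t=\frac32v^{t+1}-\frac12v^t$ and $z^{t-j}-x^{t+1}=\sum_iw_i(z^{t-j}-z^{t-i})$. By (7) and the triangle inequality,
$$
\|z^{t-j}-x^{t+1}\|_{\rm TV}\le\frac{2m_j}{1+e},\qquad
\Big(\sum_{t\ge0}|z^{t-j}-x^{t+1}|^2\Big)^{1/2}\le2m_jV.
$$
The geometric distribution $(w_j)$ has variance $d(1+d)$, so
$$
\sum_jw_jm_j^2\le\sum_{i,j}w_iw_j(i-j)^2=2d(1+d).
$$
Minkowski's inequality, (21) and (23) now yield
$$
\Big(\sum_{t\ge1}|\Pi\xi^t|^2\Big)^{1/2}\le4h\,d(1+d)\,V\le4\sqrt{e\Delta}.\tag{25}
$$

**Step 4: counting.** We have $|\Pi(\theta^0-\nabla\mathcal E(p))|=R$. By (12) and (22),
$$
\sqrt{S(x^t)}\le u_t+\tfrac12\beta^tR,\qquad u_t:=\sqrt{\mathrm{KL}(x^t\|q^t)}+\tfrac12|\Pi\xi^t|.
$$
By (24) and (25),
$$
\sum_{t\ge1}u_t^2\le(\sqrt6+2)^2(1+e)\Delta\le20(1+e)\Delta.
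$$
If $t\ge(1+d)\log_+(5R/\sqrt\varepsilon)$, then $\frac12\beta^tR\le\sqrt\varepsilon/10$. For such $t$, the inequality $S(x^t)>\varepsilon$ forces $u_t^2>0.81\,\varepsilon$. This can happen at most $25(1+e)\Delta/\varepsilon$ times. ∎

## D. Proof of Theorem 4.2

We build a chain of blocks of variables. The left end is held in a high state, and the right part starts in a stationary low state. A zero-respecting method reaches at most one new block per iteration, so a transition between the two states remains somewhere in the chain. We show that this forces a large gap. In this appendix, $c$ and $C$ denote absolute constants.

### D.1. The force on one block

**Lemma D.1.** *For $L\ge L_0$ and $k\ge2$, there are $J\ge2$, $\delta\in(0,1]$ and a polynomial $G$ of degree at most $k-1$ such that:*

1. *$G(0)=0$, and $J/\delta\le G'\le2J/\delta$ on $[0,\delta]$;*
2. *$|G'(s)|\le L$ and $\int_0^sG\le CJ\delta$ for all $s\in[0,1]$;*
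3. *$L\delta\ge8J$ and $J\ge2^{13}\big(3+\log(J/\delta)\big)$;*
4. *$\sqrt{L/(J\delta)}$ is at least $c\sqrt L$ if $k=2$, and at least $c\,\Gamma(L,k)/\log L$ if $k\ge3$.*

*Proof.* For $k=2$, take $J=2^{17}$, $\delta=1$ and $G(s)=Js$.

For $k\ge3$, take
$$
J=2^{14}\log L,\qquad\nu=\min\Big\{k-2,\Big\lfloor\tfrac18\sqrt{L/J}\Big\rfloor\Big\},\qquad\delta=\frac1\nu\sqrt{\frac JL}.
$$
If $L_0$ is large enough, then $\nu\ge1$. We have $\nu^2\delta\le\frac18$ and $L\delta/J=1/(\nu^2\delta)\ge8$. In particular $J/\delta\le L$, and property 3 follows. Property 4 follows from $\sqrt{L/(J\delta)}=\sqrt\nu\,(L/J)^{3/4}$.

Using the Fejér kernel, define a polynomial $\chi$ of degree $\nu$ by
$$
\chi(\sin^2\omega)=1-\Big(\frac{\sin((\nu+1)\omega)}{(\nu+1)\sin\omega}\Big)^2=\frac2{(\nu+1)^2}\sum_{i,j=0}^\nu\sin^2\big((i-j)\omega\big).
$$
We claim that
$$
\min\{\nu^2s/8,\ 1/2\}\le\chi(s)\le\min\{\nu^2s,\ 1\}\qquad(0\le s\le1).\tag{26}
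$$
Write $s=\sin^2\omega$ with $\omega\in[0,\pi/2]$. The mean of $(i-j)^2$ is $\nu(\nu+2)/6$, which lies in $[\nu^2/6,\nu^2/2]$. The upper bound follows from $|\sin j\omega|\le|j|\sin\omega$ and the first formula for $\chi$. For the lower bound, suppose first that $\nu\omega\le\pi/2$. Then $|\sin((i-j)\omega)|\ge\frac2\pi|i-j|\omega$, so $\chi(s)\ge\frac4{3\pi^2}\nu^2\omega^2\ge\nu^2s/8$. Otherwise $(\nu+1)\sin\omega\ge(\nu+1)\sin\frac\pi{2(\nu+1)}\ge\sqrt2$, so $\chi(s)\ge\frac12$.

Now set
$$
G(0)=0,\qquad G'(s)=\frac J\delta\Big(2-\frac{\chi(s)}{\nu^2\delta}\Big).
$$
Property 1 follows from (26), and so does $|G'|\le J/(\nu^2\delta^2)=L$. Furthermore, $G'\le2J/\delta$ on $[0,1]$, and $G'(s)\le-2J/\delta$ when $32\delta\le s\le1$. Hence $G(s)\le2Js/\delta$ on $[0,1]$, and $G(s)\le0$ when $64\delta\le s\le1$. This gives $\int_0^sG\le64^2J\delta$. ∎

### D.2. The random field

Set
$$
m=\Big\lfloor\sqrt{\tfrac{L\delta}{8J}}\Big\rfloor\ge1,\qquad\lambda=\frac{Jm^2}\delta\le\frac L8,\qquad n=T+65m\le66T,
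$$
$$
s_*=\frac\delta J,\qquad b=G(s_*)+\log\frac{1-s_*}{s_*}.
$$
By Lemma D.1, $G(s_*)\in[1,2]$, $b\ge0$ and $b+1\le2^{-13}J$. With the boundary values $s_0=\delta$ and $s_{n+1}=s_*$, define on $[0,1]^n$
$$
f(s)=\frac\lambda2\sum_{j=0}^n(s_{j+1}-s_j)^2+\sum_{j=1}^n\Big(bs_j-\int_0^{s_j}G\Big).
$$
This polynomial has degree at most $k$, and $\|\nabla^2f\|_{\rm op}\le4\lambda+L\le\frac32L$.

Take $n$ blocks of $K$ binary variables. From now on, $q_i$ is the probability that $X_i=1$, and $s_j$ is the mean of the $q_i$ over block $j$. To define $\mathcal E$, expand $Kf(s)$ and replace every power $s_j^\ell$ by the average of $\prod_{i\in I}q_i$ over the $\ell$-element subsets $I$ of block $j$. The result is multilinear of degree at most $k$, so it is the energy of a field of order $k$.

We let $K$ grow with all other parameters fixed. Sampling a bounded number of indices with or without replacement differs with probability $O(1/K)$. Apply this to the subset averages and to their derivatives, which are multiples of subset averages. Uniformly in $q$, for distinct variables $i,i'$ in blocks $j,j'$, we obtain
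$$
\begin{gathered}
\mathcal E(q)=Kf(s)+O(1),\qquad
\partial_i\mathcal E(q)=\partial_jf(s)+O(1/K),\\
\partial_i\partial_{i'}\mathcal E(q)=K^{-1}\partial_j\partial_{j'}f(s)+O(1/K^2).
\end{gathered}\tag{27}
$$
The formula for $\partial_i\mathcal E$ is exact when $q$ is constant on block $j$.

The diagonal second derivatives of $\mathcal E$ vanish, and so differ from $K^{-1}\partial_j^2f$ by $O(1/K)$. The Hessian in the coordinates $q_i$ thus has norm at most $\frac32L+O(1/K)$. A displacement $u$ in these coordinates corresponds to a vector of $\mathcal T$ with squared norm $2\sum_iu_i^2$. Hence (2) holds for large $K$.

### D.3. The starting point

Let $p$ be constant on each block, with value
$$
s_j^0=s_*+(\delta-s_*)\max\{1-j/m,\,0\}.
$$

**Propagation.** Suppose that block $j$ and its neighbors are identically equal to $s_*$. For a variable $i$ in block $j$,
$$
-\partial_i\mathcal E=G(s_*)-b=\log\frac{s_*}{1-s_*},
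$$
so $q_i^\star=s_*$. By induction, every zero-respecting sequence satisfies
$$
p^t=s_*\quad\text{on all blocks }j\ge m+t.\tag{28}
$$

**Bound on $\Delta$.** At $s^0$, the quadratic sum in $f$ is at most $J\delta m/2$. Each of the other $n$ terms is at most $b\delta\le J\delta$, and $\Phi(p)\le0$.

For a lower bound on $\mathcal F$, note that for every $q_i\in[0,1]$,
$$
bq_i+q_i\log q_i+(1-q_i)\log(1-q_i)\ge-\log\big(1+\exp(-b)\big)\ge-2s_*.
$$
Together with $\int_0^sG\le CJ\delta$ and (27), this gives, for large $K$,
$$
\Delta\le CKJ\delta n.\tag{29}
$$

**Bound on $R$.** The derivative $\partial_i\mathcal F(p)$ vanishes on the blocks $j>m$. On the remaining blocks, the quadratic sum contributes at most $\lambda\delta/m=Jm$ in absolute value, and $|G(s_j^0)-b|\le3J$. Since $s_j^0\ge s_*$ and $1-s_j^0\ge1/(2m)$, the entropy contributes at most $\log(J/\delta)+\log(2m)$. Hence
$$
R^2\le CKm(Jm)^2\le CL\cdot KJm.\tag{30}
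$$

### D.4. A transition forces a large gap

Let $q=p^t$ with $t\le T$, and let $s_j$ be its block means. Set $u_j=\max\{1-s_j/\delta,0\}$ for $0\le j\le n+1$, and $u_j=0$ for $j<0$. Note that $u_0=0$ and $u_j\le1-s_j$.

Let $S_j\ge0$ be the contribution of block $j$ to (3). If $u_j>0$, test (3) with $q'_i=q_i+(1-q_i)u_j/(1-s_j)$. The displacements are nonnegative and sum to $Ku_j$, and the entropy changes by at most $\log2$ per variable. By (27), for large $K$,
$$
S_j/K\ge-u_j\,\partial_jf(s)-1.
$$
In this case we also have $s_j=\delta(1-u_j)$, $s_{j\pm1}\ge\delta(1-u_{j\pm1})$ and $G(s_j)\ge J(1-u_j)$. Therefore
$$
S_j/K\ge JY_j-(b+1),\qquad Y_j:=m^2u_j(2u_j-u_{j+1}-u_{j-1})+u_j(1-u_j).\tag{31}
$$
If $u_j=0$, then $Y_j=0$ and (31) is trivial. In particular, it holds for $j\le0$ with the convention $S_j=0$.

By (28), $u_{m+T}=1-1/J\ge\frac12$. So there is an index $0\le j_0<m+T$ with $u_{j_0}<\frac12\le u_{j_0+1}$. We claim that
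$$
m^2\sum_{j=j_0}^{j_0+m-1}(u_{j+1}-u_j)^2+\sum_{j=j_0}^{j_0+m}u_j(1-u_j)\ge\frac m{16}.\tag{32}
$$
If $u_{j_0},\dots,u_{j_0+m}$ all lie in $[\frac14,\frac34]$, the second sum is at least $3m/16$. Otherwise two of these values differ by at least $\frac14$, and Cauchy–Schwarz bounds the first term from below by $m/16$.

Now use the weights
$$
\zeta_j=\max\Big\{1-\frac{|j-j_0|}{64m},\,0\Big\}\qquad(j\in\mathbb Z).
$$
They vanish for $j\ge n$, sum to $64m$, and are at least $\frac12$ on the window of (32). Their second difference is positive at only two indices, where it equals $1/(64m)$. We also have the identity
$$
\begin{aligned}
u_j(2u_j-u_{j+1}-u_{j-1})={}&\tfrac12(u_{j+1}-u_j)^2+\tfrac12(u_j-u_{j-1})^2\\&-\tfrac12\big(u_{j+1}^2-2u_j^2+u_{j-1}^2\big).
\end{aligned}
$$
Summing the last term by parts and using (32) gives
$$
\sum_j\zeta_jY_j\ge\frac m{32}-\frac{m^2}2\cdot\frac2{64m}=\frac m{64}.
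$$
By (31) and $b+1\le2^{-13}J$,
$$
S(q)\ge\sum_j\zeta_jS_j\ge K\Big(\frac{Jm}{64}-64m(b+1)\Big)\ge\frac{KJm}{128}.
$$

Take $\varepsilon=KJm/256$. Then $S(p^t)>\varepsilon$ for all $t\le T$, and (30) gives $R^2\le CL\varepsilon$. Finally, (29) and $n\le66T$ give
$$
T\ge c\,\frac m\delta\cdot\frac\Delta\varepsilon,\qquad\text{where}\qquad\frac m\delta\ge\frac12\sqrt{\frac L{8J\delta}}.
$$
Property 4 of Lemma D.1 completes the proof. ∎
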